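# Limits of Frequency Screening in Spectral-Domain Classification of High-dimensional Gaussian Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency screening discards the Fourier frequencies at which two classes share the same spectral density matrix (SDM). We determine its worst-case cost for two equally likely stationary Gaussian series of length $T$. The SDMs are known, their eigenvalues are bounded above and below, and their inverses differ in at most $s$ entries. For any nonempty set of Fourier frequencies in $(0,1/2)$, we construct continuous SDMs with exactly this signal set such that the ordinates at these frequencies have the same joint law in both classes. The Bayes error is nevertheless exponentially small in $s$.

We then allow a safety margin. Suppose that the SDMs have $\alpha\ge1$ bounded derivatives and differ only on $|\omega|\le a$, and that all ordinates with $|\omega|\le b$ are kept, for fixed $0<a<b<1/2$. The worst-case increase in error tends to $0$ if and only if $s=o(T^{2\alpha})$, and it tends to $1/2$ if $s/T^{2\alpha}\to\infty$. In the latter case, provided $\ln s=o(T)$, the largest Bhattacharyya distance that screening can reduce to at most one is $(s/T^{2\alpha})^{\theta+o(1)}$, where $\theta=\frac2\pi\arcsin(\tan\pi a/\tan\pi b)$.

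## 1 Introduction

Let $\mathbf X=[X(1),\dots,X(T)]\in\mathbb R^{p\times T}$ be a stretch of a centered stationary Gaussian series drawn from one of two equally likely classes. Class $l$ has SDM $\mathbf S_l(\omega)$, and we write $\mathbf D(\omega)=\mathbf S_2^{-1}(\omega)-\mathbf S_1^{-1}(\omega)$. Let $z_k$ be the discrete Fourier transform of $\mathbf X$ at $\omega_k=k/T$.

Roy, Sultan and Ombao (2024) assume that $\mathbf D$ is sparse. They call $\omega_k$ a signal frequency if $\mathbf D(\omega_k)\ne0$, and a noise frequency otherwise. Their sure screening theorem states that an estimated set contains all signal frequencies with high probability, and their classifier uses the ordinates in that set alone. The justification is that noise frequencies cancel from the Whittle discriminant. They leave the consistency of the classifier open, noting that it depends on the gap between the Gaussian and Whittle likelihoods in high dimensions.

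Can sure screening be strengthened to a guarantee on the classification error? If the ordinates were independent with covariances $\mathbf S_l(\omega_k)$, the signal ordinates would be sufficient. For a finite stretch of a stationary series they need not be. We study the best rule based on the retained ordinates when both SDMs are known. Our lower bounds therefore apply to every classifier that reads only these ordinates, whatever its likelihood and training sample.

Spectral discriminant analysis in fixed dimension was developed by Zhang and Taniguchi (1994) and Kakizawa, Shumway and Taniguchi (1998). Hellstern, Kim and Shojaie (2026) treat inference for $\mathbf D$ in high dimensions. Spectral leakage is classical, and Dahlhaus (1988) studied its effect on Whittle estimation. The closest work concerns the exact finite-sample likelihood. Subba Rao and Yang (2021) express the Gaussian–Whittle difference through predictions outside the observed stretch. Talbot et al. (2021) account for correlations between frequency bins, and Geoga (2024) approximates them by a low-rank matrix. These papers correct the likelihood. We know of no earlier matching bounds for the information lost by deleting ordinates.

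Several of our tools are known. Toeplitz matrices become matrices of divided differences in the Fourier basis (Fiedler, 1984; Gohberg, Kailath and Olshevsky, 1995). Harmonic measure governs the stability of analytic continuation through the two-constants theorem (see Trefethen, 2020). The function $H_P$ below is a periodic form of a device from discrete orthogonal polynomials (Baik et al., 2007). Our extremal function is modeled on the Dolph–Chebyshev and Kaiser windows.

**Our contribution.** For SDMs with eigenvalues bounded above and below, we prove the following.

- *Exactly uninformative signal frequencies.* With continuous SDMs, the signal ordinates can be independent of the class while the Bayes error tends to zero. We find the largest hidden distance, up to constants, when $\mathbf D$ is supported on the signal bins.
- *A sharp exponent.* For a low-frequency signal band inside a wider retained band, we give upper and lower bounds on the hidden distance with matching exponents.
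- *A sparsity threshold.* For fixed bands of this form and $\alpha\ge1$ bounded derivatives, screening is uniformly asymptotically lossless exactly when $s=o(T^{2\alpha})$.
- *The necessary margin.* Under the growth conditions of Section 3.2, a narrow low-frequency band must be widened by a factor of order $\ln(s/T^{2\alpha})$ to preserve vanishing error. An additive margin suffices for Slepian coefficients.

Section 2 sets up the problem and the construction, and Section 3 states the results. Section 4 gives examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Methodology

*Notations and definitions.* Frequencies are taken modulo $1$, and indices $-T/2<k\le T/2$ modulo $T$. Integrals in $\omega$ without limits run over $[-1/2,1/2]$. In class $l$, $\mathrm E[X(t+h)X(t)^\top]=\int\mathbf S_l(\omega)e^{2\pi\mathrm ih\omega}d\omega$. An index set $K$ is symmetric if $K=-K$. The bin of $k$ is $I_k=[\omega_k-\frac1{2T},\omega_k+\frac1{2T}]$, and $I(K)=\bigcup_{k\in K}I_k$.

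The norm $\|\cdot\|$ is the Frobenius norm. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. Throughout, $T\ge4$, $4\le s\le p$ and $M\ge2$.

### 2.1 Cost of screening

We use
$$z_k=T^{-1/2}\sum_{t=1}^TX(t)e^{-2\pi\mathrm i\omega_k(t-1/2)},$$
which differs from the usual ordinate by a known phase. For symmetric $K$, put $z_K=(z_k)_{k\in K}$.

Let $R$ and $R_K$ be the Bayes errors based on $\mathbf X$ and on $z_K$. Let $B=-\ln\int\sqrt{f_1f_2}$ be the Bhattacharyya distance between the class densities of $\mathbf X$, and define $B_K$ likewise for $z_K$. Le Cam's inequalities give
$$\tfrac14e^{-2B}\le R\le\tfrac12e^{-B},\qquad \tfrac12-R\le\sqrt{B/2},\tag{1}$$
and the same holds for $(R_K,B_K)$. Thus the error vanishes exactly when the distance diverges.

### 2.2 Covariance of the ordinates

The functions
$$\varphi_k(\omega)=\frac{\sin\pi T\omega}{\sqrt T\,\sin\pi(\omega-\omega_k)}$$
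are orthonormal. Summing a geometric series gives $\mathrm E[z_jz_k^*]=\int\mathbf S_l\varphi_j\varphi_k$ in class $l$. Put
$$\Delta=\mathbf S_1-\mathbf S_2,\qquad E_{jk}=\int\Delta\,\varphi_j\varphi_k\,d\omega .$$
Let $E$ be the resulting block matrix and $E_K$ its restriction to $K\times K$. For a periodic function $u$, define
$$\mathsf L(u)_{jk}=\frac{u(\omega_j)-u(\omega_k)}{T\sin\pi(\omega_j-\omega_k)}\quad(j\ne k),\qquad \mathsf L(u)_{kk}=\frac{u'(\omega_k)}{\pi T}.$$

### 2.3 Construction of the examples

For $\xi$ in the cylinder $\mathbb C/\mathbb Z$ and an index set $P$, define
$$\beta(\xi)=-T\int_0^{1/(2T)}\operatorname{Log}\Big(1-\frac{\sin^2\pi y}{\sin^2\pi\xi}\Big)dy,\qquad H_P(\xi)=\exp\sum_{k\in P}\beta(\xi-\omega_k).$$
These functions are holomorphic off $I_0$ and off $I(P)$, respectively.

Let $P$ be symmetric. Let $F$ be even, bounded and holomorphic on the cylinder minus $I(P)$, with $F(\bar\xi)=\overline{F(\xi)}$. Write $F_+$ for its boundary value from above. Set
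$$f(\omega)=-\frac{4\operatorname{Im}\{e^{2\pi\mathrm iT\omega}F_+(\omega)\}}{H_{P^c}(\omega)^2}\ \text{ on }I(P),\qquad u=H_P^2F\ \text{ off }I(P),\tag{2}$$
and let each be zero at the remaining real frequencies. Lemma 4 shows that $f$ is odd and that $\int f\varphi_j\varphi_k=\mathsf L(u)_{jk}$. So $f$ lives on the bins of $P$, but it leaves all covariances on $P\times P$ unchanged.

Let $\mathbf J$ be the $p\times p$ block diagonal matrix with $\lfloor s/4\rfloor$ blocks $\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix}$, padded with zeros. For $\kappa>0$ with $\kappa\sup|f|\le1/2$, take
$$\mathbf S_1=\mathbf I+\kappa f\mathbf J,\qquad\mathbf S_2=\mathbf I.\tag{3}$$
Since $f$ is odd, these are SDMs of real series, and their eigenvalues lie in $[1/2,3/2]$. With $x=\kappa f(\omega)$,
$$\mathbf D(\omega)=(x\mathbf J-x^2\mathbf J^2)/(1-x^2),\tag{4}$$
which has at most $s$ nonzero entries.

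## 3 Theoretical properties

All results use the following assumption.

**A1.** The SDMs are continuous with eigenvalues in $[1/M,M]$, and $\mathbf D(\omega)$ has at most $s$ nonzero entries for every $\omega$.

The SDMs may be dense, and the support of $\mathbf D(\omega)$ may change with $\omega$.

### 3.1 Retaining exactly the signal frequencies

We measure the boundary of an index set by
$$\operatorname{Per}(K)=\sum_{k\in K}\sum_{j\notin K}\frac1{T^2\sin^2\pi(\omega_j-\omega_k)}.$$

**Theorem 1.** *Let $K$ be nonempty and symmetric, with $0,T/2\notin K$. Consider the pairs of SDMs that satisfy A1 and have $\mathbf D=0$ outside $I(K)$. The constants below depend only on $M$.*

1. *Every such pair satisfies $B\le C\{B_K+s\operatorname{Per}(K)\}$.*
2. *There is such a pair for which $z_K$ has the same law in both classes and $B\ge cs\operatorname{Per}(K)$. For every $k\in K$, its matrix $\mathbf D(\omega_k)$ has $4\lfloor s/4\rfloor$ nonzero entries, each of modulus at least $c$.*

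Since $\operatorname{Per}(K)\ge\pi^{-2}$, the pair in part 2 has $R_K=1/2$ and $R\le e^{-cs}$. Its signal set is exactly $K$, and the signal is strong at every frequency of $K$.

The example also limits estimation. For fixed $T$, no estimator of $\mathbf D(\omega_k)$, $k\in K$, computed from the training ordinates in $K$ is consistent both for this pair and for $\mathbf S_1=\mathbf S_2=\mathbf I$.

### 3.2 Retaining a wider band

Let $0<a<b<1/2$, let $\alpha\ge0$ be an integer, and retain $K=\{k:|\omega_k|\le b\}$. Define
$$\tau=\frac{\tan\pi a}{\tan\pi b},\qquad\theta=\frac2\pi\arcsin\tau,\qquad\rho=\frac s{T^{2\alpha}},\qquad N=T\min\{a,\tfrac12-b\}.$$

**A2.** $\mathbf D(\omega)=0$ for $a<|\omega|\le1/2$. Both SDMs are $\alpha$ times continuously differentiable, with $\sup_\omega\|\mathbf S_l^{(\alpha)}(\omega)\|_{\rm op}\le M$.

**A3.** For a constant $\gamma\in(0,1)$, $\tan\pi a\le1/\gamma$ and $\tau\le1-\gamma$.

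For $\alpha=0$, A2 imposes no further smoothness. Any fixed $a<b$ satisfies A3 for some $\gamma$, and A3 also allows bands that shrink with $T$.

**Theorem 2.** *Assume A3 and let $\eta\in(0,1)$. There are constants $c,C,N_0$, depending only on $M,\alpha,\gamma,\eta$, such that the following hold for $N\ge N_0$.*

1. *For every pair satisfying A1–A2 and every $\ell\ge B_K+\rho e^{-cN}$,*
$$B\le C\ell\max\{1,\rho/\ell\}^{(1+\eta)\theta}.$$
2. *For every $\ell>0$ with $(\rho/\ell)^\theta\ge C$, some pair satisfying A1–A2 has*
$$B_K\le\ell\qquad\text{and}\qquad B\ge B_{K^c}\ge c\,\ell\,(\rho/\ell)^{(1-\eta)\theta}.$$

In part 2, the large distance is attained by the discarded ordinates alone. All of them are noise frequencies.

**Corollary 1.** *Let $T,p,s,a,b$ vary, with $M,\alpha,\gamma$ fixed, A3 in force and $N\to\infty$.*

1. *If $\theta\ln\rho\to\infty$, there are pairs satisfying A1–A2 with $R_K\to1/2$ and $R_{K^c}\to0$.*
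2. *If $\theta\ln\rho$ is bounded above and $\ln(1+\rho)=o(N)$, then $R\to0$ implies $R_K\to0$ for every sequence of pairs satisfying A1–A2.*

For $b\le1/4$ we have $\theta\asymp a/b$. In this range, suppose also that $\rho\to\infty$ and $\ln\rho=o(N)$. Then screening preserves vanishing error, along all subsequences of pairs, exactly when $a\ln\rho=O(b)$. A margin of any fixed multiple of the signal bandwidth is not enough.

For fixed bands we can bound the increase in error itself.

**Theorem 3.** *Fix $0<a<b<1/2$, $M$ and $\alpha\ge1$. Let $\mathcal E$ be the supremum of $R_K-R$ over the pairs satisfying A1–A2. For all large $T$, uniformly in $4\le s\le p$,*
$$c\min\Big\{1,\frac{\sqrt s}{T^\alpha}\Big\}\le\mathcal E\le C\Big(\frac{\sqrt s}{T^\alpha}+\sqrt{\frac{\ln T}T}\Big).$$
*In particular, as $T\to\infty$, $\mathcal E\to0$ if and only if $s=o(T^{2\alpha})$. If $s/T^{2\alpha}\to\infty$, then $\mathcal E\to1/2$.*

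### 3.3 Retaining Slepian coefficients

The multiplicative margin comes from the Fourier basis. Let $v_0,\dots,v_{T-1}$ be the real orthonormal eigenvectors of the matrix $\big(\int_{-a}^ae^{2\pi\mathrm i(t-t')\omega}d\omega\big)_{t,t'}$, in decreasing order of eigenvalue (Slepian, 1978). Let $B_{[m]}$ be the Bhattacharyya distance based on $\mathbf Xv_0,\dots,\mathbf Xv_{m-1}$. The next result follows quickly from the eigenvalue bounds of Karnik, Romberg and Davenport (2021).

**Proposition 1.** *Assume A1 and A2 with $\alpha=0$. There is a constant $C$, depending only on $M$, such that $B\le C(B_{[m]}+1)$ whenever*
$$T\ge m\ge2aT+C\ln(aT+2)\,\ln\{s\ln(aT+2)\}.$$

## 4 Examples

**Example 1.** Let $K=\{\pm1,\dots,\pm m\}$ with $m\le T/4$. Then $\operatorname{Per}(K)\asymp\ln(m+1)$, and Theorem 1 gives a pair with $R_K=1/2$ and $R\le(m+1)^{-cs}$. Without smoothness, screening can therefore fail completely even for $p=4$. If $K$ consists of all even indices other than $0$ and $T/2$, then $\operatorname{Per}(K)\asymp T$ for $T\ge8$, and $R\le e^{-csT}$.

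**Example 2.** The simulations of Roy et al. (2024) place the signal at frequencies up to $a=0.1$. For $b=0.15$, $0.25$ and $0.45$, the formula gives $\theta\approx0.44$, $0.21$ and $0.03$. A generous margin makes the exponent small, but it stays positive. Keeping 90% of the frequencies still gives $\mathcal E\to1/2$ when $s/T^{2\alpha}\to\infty$.

## 5 Concluding remarks

Sure screening alone gives no guarantee on the classification error for stationary Gaussian series. Such a guarantee needs a relation between sparsity, smoothness and the retained margin. Theorems 2 and 3 identify this relation for low-frequency bands.

The results are worst-case statements. The extremal SDMs depend on $T$ and oscillate on the scale $1/T$, and we do not claim that they resemble EEG spectra. The upper bounds concern the optimal rule on the retained data, so they include neither estimation error nor the error of the Whittle discriminant. A procedure that is free to select noise frequencies can escape the lower bounds. We have not determined the exponent for unions of several bands.

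## References

Baik, J., Kriecherbauer, T., McLaughlin, K. T.-R. and Miller, P. D. (2007). *Discrete Orthogonal Polynomials*. Princeton University Press.

Dahlhaus, R. (1988). Small sample effects in time series analysis: a new asymptotic theory and a new estimate. *Ann. Statist.* 16.

Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians. arXiv:1810.08693.

Fiedler, M. (1984). Hankel and Loewner matrices. *Linear Algebra Appl.* 58.

Geoga, C. J. (2024). Fast machine-precision spectral likelihoods for stationary time series. arXiv:2404.16583.

Gohberg, I., Kailath, T. and Olshevsky, V. (1995). Fast Gaussian elimination with partial pivoting for matrices with displacement structure. *Math. Comp.* 64.

Hellstern, M., Kim, B. and Shojaie, A. (2026). Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

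Kakizawa, Y., Shumway, R. H. and Taniguchi, M. (1998). Discrimination and clustering for multivariate time series. *J. Amer. Statist. Assoc.* 93.

Karnik, S., Romberg, J. and Davenport, M. A. (2021). Improved bounds for the eigenvalues of prolate spheroidal wave functions and discrete prolate spheroidal sequences. *Appl. Comput. Harmon. Anal.* 55; arXiv:2006.00427.

Roy, S., Sultan, M. S. and Ombao, H. (2024). Classification of high-dimensional time series in spectral domain using explainable features. arXiv:2408.08388.

Schmeisser, G. and Stenger, F. (2007). Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.* 6.

Slepian, D. (1978). Prolate spheroidal wave functions, Fourier analysis, and uncertainty V: the discrete case. *Bell Syst. Tech. J.* 57.

Subba Rao, S. and Yang, J. (2021). Reconciling the Gaussian and Whittle likelihood with an application to estimation in the frequency domain. *Ann. Statist.* 49.

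Talbot, C., Thrane, E., Biscoveanu, S. and Smith, R. (2021). Inference with finite time series: observing the gravitational Universe through windows. arXiv:2106.13785.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* 60.

Zhang, G. and Taniguchi, M. (1994). Discriminant analysis for stationary vector time series. *J. Time Ser. Anal.* 15.

## A Appendix

### A.1 Notations

For a matrix function $g$, put $\hat g(h)=\int g(\omega)e^{2\pi\mathrm ih\omega}d\omega$ and $\|g\|_2^2=\int\|g\|^2$. Let $\mathsf T(g)=(\hat g(t-t'))_{1\le t,t'\le T}$. This block matrix is unitarily equivalent to $(\int g\varphi_j\varphi_k)_{j,k}$. The covariance of $\mathbf X$ in class $l$ is $\Sigma_l=\mathsf T(\mathbf S_l)$. Total variation distance is denoted by TV.

For Theorem 2 we use the coordinates
$$\zeta(\xi)=\frac{\tan\pi\xi}{\tan\pi b},\qquad x=\frac1\zeta.$$
The signal band becomes $|\zeta|\le\tau$, and the retained band becomes $|\zeta|\le1$. A function keeps its name in all coordinates. Write $\zeta_k,x_k$ for the values at $\omega_k$, and set
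$$w_k=\frac{\zeta'(\omega_k)}{\pi T},\qquad\tilde w_k=\frac{|x'(\omega_k)|}{\pi T}.$$
The identity $\tan y-\tan y'=\sin(y-y')/(\cos y\cos y')$ gives
$$\frac1{T^2\sin^2\pi(\omega_j-\omega_k)}=\frac{w_jw_k}{(\zeta_j-\zeta_k)^2}=\frac{\tilde w_j\tilde w_k}{(x_j-x_k)^2}=\frac{w_j\tilde w_k}{(1-\zeta_jx_k)^2},\tag{5}$$
each form being valid where its coordinates are finite. On the diagonal, $\|\mathsf L(u)_{kk}\|=w_k\|du/d\zeta\|=\tilde w_k\|du/dx\|$.

### A.2 Proofs and Mathematical Details

**Lemma 1.** *Assume A1. Observe $\mathbf Xv$ for $v$ in an orthonormal family in $\mathbb R^T$. Let $\Sigma_l'$, $B'$ and $R'$ be the resulting covariances, distance and Bayes error. Then*
$$B'\asymp\|\Sigma_1'-\Sigma_2'\|^2,\qquad1-2R'\asymp\min\{1,\sqrt{B'}\}.$$
*In particular, $B\asymp\|E\|^2$, and $B_K\asymp\|E_K\|^2$ for symmetric $K$.*

*Proof.* The eigenvalues of $\Sigma_l'$ lie in $[1/M,M]$. Hence the eigenvalues $\mu_i$ of $\Sigma_1'^{-1}\Sigma_2'$ lie in $[M^{-2},M^2]$, and
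$$B'=\frac12\sum_i\ln\frac{1+\mu_i}{2\sqrt{\mu_i}}\asymp\sum_i(\mu_i-1)^2\asymp\|\Sigma_1'-\Sigma_2'\|^2.$$
Next, $1-2R'$ is the total variation distance between the two laws. By Theorem 1.1 of Devroye et al. (2018), its ratio to $\min\{1,(\sum_i(\mu_i-1)^2)^{1/2}\}$ lies in $[1/100,3/2]$. Finally, for symmetric $K$, $z_K$ is a unitary transform of the corresponding real sine and cosine coefficients. ∎

**Lemma 2.** *Under A1, $\|\Delta(\omega)\|^2\le M^2s$ and*
$$\|E\|^2\le\|E_K\|^2+2\sum_{j\notin K}\int\|\Delta\|^2\varphi_j^2.\tag{6}$$
*Under A1–A2,*
$$\|\Delta\|_2^2\le2\|E\|^2/T+Ca\rho.\tag{7}$$

*Proof.* The matrix $\Delta=\mathbf S_1\mathbf D\mathbf S_2$ has rank at most $s$ and operator norm at most $M$. Bessel's inequality gives $\sum_k\|E_{jk}\|^2\le\int\|\Delta\|^2\varphi_j^2$, which proves (6).

An $\alpha$-th finite difference of $\Delta$ has rank at most $(\alpha+1)s$, and hence so does $\Delta^{(\alpha)}$. Thus $\|\Delta^{(\alpha)}\|_2^2\le Cas$. By Parseval's identity, $\sum_{|h|>T/2}\|\hat\Delta(h)\|^2\le Ca\rho$. The remaining lags contribute at most $2\|E\|^2/T$, because $\|E\|^2=\sum_{|h|<T}(T-|h|)\|\hat\Delta(h)\|^2$. ∎

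**Lemma 3.** *For every index set $P$, with absolute constants:*

1. *$|\ln H_P(\xi)|\le C$ if $\xi\notin I(P)$ and $\operatorname{Re}\xi$ is not interior to a bin of $P$. Also, $H_P\ge1$ at real points outside $I(P)$.*
2. *$H_P(\xi)H_{P^c}(\xi)=1-e^{2\pi\mathrm iT\xi}$ for $\operatorname{Im}\xi>0$.*
3. *$|H_P(\xi)|\le C$, and $|H_P(\xi)|\le CT|\xi-\omega_k|$ for $k\in P$.*

*Proof.* Let $s_0=\sin(\pi/2T)$. We have $|\operatorname{Log}(1-z)|\le-\ln(1-|z|)$ for $|z|<1$, and the right side is convex in $|z|$. For $|\sin\pi\xi|\ge s_0$ this gives
$$|\beta(\xi)|\le-\frac{s_0^2}{|\sin\pi\xi|^2}\,T\int_0^{1/(2T)}\ln\Big(1-\frac{\sin^2\pi y}{s_0^2}\Big)dy\le\frac C{T^2\sin^2(\pi\operatorname{Re}\xi)}.$$
The last step uses $1-\sin^2(\pi y)/s_0^2\ge c(1-2Ty)$. Summing over $P$ proves the first bound. Also, $\beta\ge0$ at real points outside $I_0$.

For $\operatorname{Im}\xi>0$, put $q=e^{2\pi\mathrm i\xi}$. Then
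$$1-\frac{\sin^2\pi y}{\sin^2\pi\xi}=\frac{(1-qe^{2\pi\mathrm iy})(1-qe^{-2\pi\mathrm iy})}{(1-q)^2}.$$
Taking the logarithms that vanish at $q=0$,
$$\beta(\xi)=\operatorname{Log}(1-q)-T\int_{I_0}\operatorname{Log}(1-qe^{-2\pi\mathrm iy})\,dy.$$
Sum this over all $T$ translates. The integrals combine into one over the full circle, which is zero, and $\prod_k(1-qe^{-2\pi\mathrm i\omega_k})=1-q^T$. This proves part 2.

For $\operatorname{Re}\xi\notin I(P)$, part 3 follows from part 1. For $\operatorname{Re}\xi\in I(P)$, it follows from part 2, from part 1 for $P^c$, and from conjugation. ∎

**Lemma 4.** *The function $f$ in (2) is odd, and $\int f\varphi_j\varphi_k=\mathsf L(u)_{jk}$ for all $j,k$.*

*Proof.* Let $G=H_P^2F$. Since $(1-e^{2\pi\mathrm iT\omega})^2=-4e^{2\pi\mathrm iT\omega}\sin^2\pi T\omega$, Lemma 3.2 shows that the jump of $G$ across $I(P)$ is
$$G_+-G_-=2\mathrm i\operatorname{Im}G_+=2\mathrm if\sin^2\pi T\omega.$$
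As $G$ is even, $G_+(-\omega)=G_-(\omega)$. So $f$ is odd.

The function $\Phi(\xi)=G(\xi)/\{\sin\pi(\xi-\omega_j)\sin\pi(\xi-\omega_k)\}$ has period one and vanishes as $\operatorname{Im}\xi\to\pm\infty$. Its integral over a period of any horizontal line off the real axis is therefore zero. By Lemma 3.3, $\Phi$ is bounded near $I(P)$. Letting one line from each side approach the real axis, we obtain
$$2\mathrm iT\int f\varphi_j\varphi_k=\int_{I(P)}(\Phi_+-\Phi_-)=2\pi\mathrm i\sum\operatorname{Res}\Phi,$$
where the sum runs over the poles outside $I(P)$. For $j\ne k$, the residue at such a pole $\omega_j$ is $G(\omega_j)/\{\pi\sin\pi(\omega_j-\omega_k)\}$, and symmetrically at $\omega_k$. For $j=k$ it is $G'(\omega_k)/\pi^2$. ∎

If $f$ is continuous, Lemmas 1 and 4 show that the pair (3) satisfies
$$B_{K'}\asymp\kappa^2s\sum_{j,k\in K'}\mathsf L(u)_{jk}^2\qquad\text{for every symmetric }K'.\tag{8}$$

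**Proof of Theorem 1.** For $j\notin K$, $k\in K$ and $\omega\in I_k$, we have $|\sin\pi(\omega-\omega_j)|\ge\frac12|\sin\pi(\omega_k-\omega_j)|$. Hence $\sum_{j\notin K}\int_{I(K)}\varphi_j^2\le4\operatorname{Per}(K)$. Part 1 follows from (6) and Lemma 1.

For part 2, let $\chi(y)=y-\sqrt{y^2-1}$ be the branch on $\mathbb C\setminus[-1,1]$ that vanishes at infinity. It is odd and satisfies $|\chi(y)|\le\min\{1,1/|y|\}$. On the cut, $\chi_+(y)=y-\mathrm i\sqrt{1-y^2}$. Let $\epsilon_k$ be $T$-periodic, equal to $\operatorname{sign}k$ on $K$ and to zero on $K^c$. Apply (2) with $P=K$ and
$$F(\xi)=C_0+\sum_{k\in\mathbb Z}\epsilon_k\,\chi(2T\xi-2k)^3.$$
The series is even, periodic and bounded by an absolute constant. Choose $C_0$ so that $F\ge1$ at real points outside $I(K)$.

By Lemma 3.1, $|f|\le C$. The function $F_+$ is continuous and is real at the bin edges, where $e^{2\pi\mathrm iT\omega}=-1$. So $f$ vanishes there and is continuous. For $k\in K$ we have $\operatorname{Im}F_+(\omega_k)=\epsilon_k$, and hence $|f(\omega_k)|\ge c$. With $\kappa$ a small absolute constant, (4) gives the claim about $\mathbf D(\omega_k)$.

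Finally, $u=0$ on $I(K)$ and $u\ge1$ elsewhere. Thus $E_K=0$, so the two Gaussian laws of $z_K$ coincide. Also $\|\mathsf L(u)\|^2\ge\operatorname{Per}(K)$, and (8) gives $B\ge cs\operatorname{Per}(K)$. ∎

**Lemma 5.** *Fix a bounded interval $\mathcal I$ of positive length. For $N$ large enough, $\sum_{\zeta_k\in\mathcal I}w_k\asymp1$ and $\sum_{x_k\in\mathcal I}\tilde w_k\asymp1$. The constants and the threshold for $N$ depend only on $\mathcal I$.*

*Proof.* Both $\tan\pi b$ and $\cot\pi b$ are at most $T/(\pi N)$. Since $\zeta'=\pi(\cot\pi b+\zeta^2\tan\pi b)$, we get $\zeta'/T\le(1+\zeta^2)/N$ and $|(\ln\zeta')'|/T\le2|\zeta|/N$. On bounded sets, therefore,
$$\zeta_{k+1}-\zeta_k=\pi w_k\{1+O(1/N)\}=O(1/N).$$
Summing over $k$ proves the first claim. The same argument applies to $x$, since $-x'=\pi(\tan\pi b+x^2\cot\pi b)$. ∎

The next lemma is a variant of sinc sampling with a Gaussian multiplier (Schmeisser and Stenger, 2007).

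**Lemma 6.** *Let $t\in\mathbb R$ and $r\ge2$. If a matrix function $V$ is holomorphic with $\|V\|\le A$ on $|z-t|\le2r$, then*
$$\|V(t)\|^2\le C\sum_{k\in\mathbb Z,\ |k-t|\le2r}\frac{\|V(k)\|^2}{1+(k-t)^2}+CA^2e^{-r}.$$

*Proof.* We may assume $t\notin\mathbb Z$. Let $\operatorname{sinc}z=\sin(\pi z)/(\pi z)$ and $g(z)=\operatorname{sinc}(z/2)e^{-z^2/r}$. Integrate
$$\frac{V(z)g(z-t)\sin\pi t}{(z-t)\sin\pi z}$$
around a rectangle with horizontal sides $\operatorname{Im}z=\pm r$. Its vertical sides pass through half-integers at distances between $r$ and $r+1$ from $t$.

On this contour $|\sin\pi z|\ge ce^{\pi|\operatorname{Im}z|}$. With $z-t=y_1+\mathrm iy_2$, the integrand has norm at most
$$CAr^{-2}\exp\{-(\pi/2-1)|y_2|-y_1^2/r\}\le CAr^{-2}e^{-r/2}.$$
The residues sum to $V(t)-\sum_kV(k)g(k-t)\operatorname{sinc}(k-t)$. The weights are at most $C/\{1+(k-t)^2\}$ in modulus, so the Cauchy–Schwarz inequality finishes the proof. ∎

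**Proof of Theorem 2.1.** The claim weakens as $\eta$ increases. By A3 we may therefore assume $\theta_+:=(1+\eta)\theta\le1$. Put
$$\tau_1=(1+2\varepsilon)\tau,\qquad\zeta_*=1-3\varepsilon,\qquad\theta_1=\tfrac2\pi\arcsin(\tau_1/\zeta_*).$$
Here $\varepsilon=\varepsilon(\gamma,\eta)>0$ is so small that $\tau_1/\zeta_*\le1-\gamma/2$ and $(1+\varepsilon)\theta_1\le\theta_+$ for all $\tau\le1-\gamma$.

Let $\mu(y)=\Delta(\omega)\sin^2\pi T\omega$ at $y=\zeta(\omega)$, and define
$$U(\zeta)=\frac1\pi\int_{-\tau}^\tau\frac{\mu(y)}{y-\zeta}\,dy,\qquad A^2=\frac1\tau\int_{-\tau}^\tau\|\mu\|^2dy,\qquad\delta=\|E_K\|.$$
We may assume $A>0$. The function $U$ is holomorphic off $[-\tau,\tau]$, including at infinity, and
$$\|U(\zeta)\|\le CA\qquad\text{for }|\zeta|\ge(1+\varepsilon)\tau.\tag{9}$$
The integral also converges absolutely at the nodes inside the band, where $\mu$ vanishes to second order.

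Up to an additive constant, $U$ equals $\int\Delta(\omega)\sin^2(\pi T\omega)\cot\pi(\omega-\xi)\,d\omega$. The subtraction formula for cotangents then gives
$$E_{jk}=\mathsf L(U)_{jk}\qquad\text{if }j\ne k\text{ or }|\omega_k|>a.\tag{10}$$

*Step 1: the retained nodes.* Let $\mathcal G=\{k:(1+\varepsilon)\tau\le|\zeta_k|\le1\}$. By Lemma 5, $\sum_{\mathcal G}w_k\ge c$. Let $V$ be $U$ minus its $w$-weighted average over $\mathcal G$. Then $V$ also satisfies (9) and (10). By Jensen's inequality and (5),
$$\sum_{j\in K}w_j\|V(\zeta_j)\|^2\le C\sum_{j\in K}\sum_{k\in\mathcal G}w_jw_k\|U(\zeta_j)-U(\zeta_k)\|^2\le C\delta^2.\tag{11}$$

*Step 2: between the nodes.* Let $\omega$ be real with $\tau_1\le|\zeta(\omega)|\le\zeta_*$. Its distance from $0$ and $\pm1/2$ is at least $N/T$. On the disc $|\xi-\omega|\le N/(2T)$, both $(\ln\zeta)'=2\pi/\sin2\pi\xi$ and $(\ln\zeta')'=2\pi\tan\pi\xi$ are $O(T/N)$.

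Take $r=c_0N$ with $c_0$ small. On $|\xi-\omega|\le2r/T$ we then have $|\zeta(\xi)/\zeta(\omega)-1|\le\varepsilon/4$ and $|\zeta'(\xi)|\asymp\zeta'(\omega)$. Hence $\|V\|\le CA$ on this disc. Its nodes belong to $\mathcal G$ and satisfy $Tw_k\asymp\zeta'(\omega)$.

Apply Lemma 6 in the variable $T\xi$, multiply by $\zeta'(\omega)$ and integrate in $\omega$. By (11),
$$\int_{\tau_1\le|\zeta|\le\zeta_*}\|V\|^2d\zeta\le C\delta_1^2,\qquad\text{where }\delta_1^2=\delta^2+A^2e^{-c_0N}.\tag{12}$$

*Step 3: continuation to the discarded frequencies.* Map the unit disc onto the complement of $[-\zeta_*,\zeta_*]$ by $\zeta=\zeta_*(q+1/q)/2$. Expanding the Cauchy kernel gives
$$U=-\frac2\pi\sum_{n\ge1}q^n\int_0^\pi\mu(\zeta_*\cos\psi)\sin n\psi\,d\psi.$$
By Parseval's identity, $U$ belongs to the Hardy space $H^2$, with squared norm at most $C\tau A^2$.

Split the circle into $\Gamma_1=\{e^{\mathrm i\psi}:|\zeta_*\cos\psi|\le\tau_1\}$ and its complement $\Gamma_2$. The normalized length of $\Gamma_1$ is $\theta_1\asymp\tau$, so the average of $\|V\|^2$ over $\Gamma_1$ is at most $CA^2$. The length of $\Gamma_2$ is at least $c$. By Hölder's inequality and (12),
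$$\int_{\Gamma_2}\|V\|^{1/2}d\psi\le\Big(\int_{\Gamma_2}\|V\|^2|\sin\psi|\,d\psi\Big)^{1/4}\Big(\int_0^{2\pi}|\sin\psi|^{-1/3}d\psi\Big)^{3/4}\le C\delta_1^{1/2}.$$

Let $\nu_q$ be the Poisson measure at $q$, and let $\vartheta=\nu_q(\Gamma_1)$. Since $V\in H^2$, we have $\ln\|V(q)\|\le\int\ln\|V\|\,d\nu_q$. For $|q|\le1-c$, the density of $\nu_q$ lies between two positive constants. Jensen's inequality on $\Gamma_1$ and on $\Gamma_2$ then gives
$$\|V(q)\|\le CA^\vartheta\delta_1^{1-\vartheta}.$$
Squaring maps $\Gamma_1$ onto the arc of normalized length $\theta_1$ centered at $-1$. For real $q$, the harmonic measure of this arc at $q^2$ is
$$\vartheta=\frac2\pi\arctan\Big(\frac{1-q^2}{1+q^2}\tan\frac{\pi\theta_1}2\Big)\le\theta_1.$$

The real interval $|x|\le1/(1-2\varepsilon)$ corresponds to a compact real interval in the disc. By Harnack's inequality, $\vartheta\le(1+\varepsilon)\theta_1\le\theta_+$ on a complex neighborhood of it that depends only on $\varepsilon$. Cauchy's estimate now yields
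$$\|V\|+\|dV/dx\|\le CQ\quad\text{for real }|x|\le\frac1{1-2\varepsilon},\qquad\text{where }Q=\delta_1+A^{\theta_+}\delta_1^{1-\theta_+}.$$

*Step 4: the discarded entries.* Let $k\notin K$, so that $|x_k|<1$. If $|\zeta_j|\ge1-2\varepsilon$, then (5), (10) and Step 3 give $\|E_{jk}\|^2\le C\tilde w_j\tilde w_kQ^2$. Otherwise $|1-\zeta_jx_k|\ge2\varepsilon$, and
$$\|E_{jk}\|^2\le Cw_j\tilde w_k\{\|V(\zeta_j)\|^2+Q^2\}.$$
Summing with Lemma 5 and (11), we obtain $\|E\|\le CQ$.

By A3, $\zeta'\le C\tau/a$ on $[-a,a]$. So (7) gives $A^2\le C(\|E\|^2/N+\rho)$. There are two cases.

- If $\|E\|^2/N\le\rho$, then $A^2\le C\rho$ and $\delta_1^2\le C\ell$. Hence $\|E\|^2\le C(\ell+\rho^{\theta_+}\ell^{1-\theta_+})$.
- Otherwise $A\le C\|E\|/\sqrt N$. Since $Q\le2\delta+3A$, we get $\|E\|\le C\delta$ for $N\ge N_0$.

In both cases the claim follows from Lemma 1. ∎

**Proof of Theorem 2.2.** Let $a_0=(m+\frac12)/T$ be the largest number of this form, with $m$ an integer, that does not exceed $a$. Put $P=\{k:|k|\le m\}$ and $\tau_0=\zeta(a_0)$. Then $I(P)=[-a_0,a_0]$, and $\tau_0/\tau=1+O(1/N)$ by A3.

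Put $n=\alpha+1$, and define $L$ and $\lambda$ by
$$e^{2L}=(\rho/\ell)^{1-\eta/4},\qquad L=\pi n\lambda/2.$$
The hypothesis makes $\lambda\theta$ as large as we need. In particular, $\lambda\ge1$.

For a small $\varepsilon=\varepsilon(\gamma,\eta)$, fixed in Step 2, let $\sigma=1+2\varepsilon$ and
$$v^2=\frac{\tau_0^2(\sigma^2-\zeta^2)}{\zeta^2(\sigma^2-\tau_0^2)},\qquad h=\frac{\zeta^2-\tau_0^2}{\sigma^2-\zeta^2},\qquad\Psi=\{1-\cos(\lambda\operatorname{artanh}v)\}\,h.$$
The cosine is even in $v$. It is therefore a holomorphic function of $v^2\notin[1,\infty]$, bounded by $\cosh(\pi\lambda/2)$. The excluded values correspond exactly to $\zeta\in[-\tau_0,\tau_0]$, and the singularities of $\Psi$ at $\pm\sigma$ are removable. Hence $F=\Psi^n$ is admissible in (2). Direct differentiation gives
$$\Big|\frac d{d\zeta}\operatorname{artanh}v\Big|=\Big|\frac d{d\zeta}\operatorname{artanh}\frac1v\Big|=\frac{\tau_0\sqrt{\sigma^2-\tau_0^2}}{|\zeta^2-\tau_0^2|\,|\sigma^2-\zeta^2|^{1/2}}.\tag{13}$$

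*Step 1: the retained block.* For real $\zeta$ with $\tau_0<|\zeta|\le1+\varepsilon$, we have $0<v^2<1$. Thus $|\Psi|\le C(|\zeta|-\tau_0)$, and (13) gives $|d\Psi/d\zeta|\le C(1+\lambda\tau)$.

By Lemma 3.1 and Cauchy's estimate, $|d\ln H_P/d\omega|\le C/(|\omega|-a_0)$. Convexity of the tangent turns this into $|d\ln H_P/d\zeta|\le C/(|\zeta|-\tau_0)$. On $|\zeta|\le1+\varepsilon$, the function $u$ is therefore bounded by $C$ and Lipschitz with constant $C(1+\lambda\tau)$. By (5) and Lemma 5,
$$\sum_{j,k\in K}\mathsf L(u)_{jk}^2\le C(1+\lambda\tau)^2.\tag{14}$$

*Step 2: the discarded block.* For $\zeta\ge1/\varepsilon>\sigma$, write $v=\mathrm iy$ with $y>0$. Since $h\le-1$ there, $\Psi\ge\cosh(\lambda\arctan y)-1$.

The ratio of $y$ to $\tau/\sqrt{1-\tau^2}=\tan(\pi\theta/2)$ tends to one as $\varepsilon\to0$ and $N\to\infty$, uniformly under A3. By concavity of the arctangent, we can fix $\varepsilon$ and $N_0$ so that $\arctan y\ge(1-\eta/4)\pi\theta/2$. Since $H_P\ge1$ and $\lambda\theta$ is large,
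$$u\ge4^{-n}e^{(1-\eta/4)L\theta}\qquad\text{for }\zeta\ge1/\varepsilon.$$
On $(1,1+\varepsilon]$ we have $|u|\le C$. Sum over $\zeta_j\in(1,1+\varepsilon]$ and $\zeta_k\in[1/\varepsilon,2/\varepsilon]$. By (5) and Lemma 5,
$$\sum_{j,k\notin K}\mathsf L(u)_{jk}^2\ge c\,e^{2(1-\eta/4)L\theta}.\tag{15}$$

*Step 3: smoothness.* In the upper half-plane $v^2\notin[0,\infty)$, so we may choose $\operatorname{Im}v<0$. Then $\operatorname{artanh}v=g-\mathrm i\pi/2$, where $g=\operatorname{artanh}(1/v)$. The function $g$ is real on $(-\tau_0,\tau_0)$ and extends holomorphically to $|\zeta|<\tau_0$. On the band,
$$\Psi_+=\{1-\cos(\lambda g-\mathrm i\pi\lambda/2)\}\,h.$$

Let $d=a_0-|\omega|>0$. On a disc $|\xi-\omega|\le cd$, A3 gives
$$|\zeta|<\tau_0,\qquad|\zeta'|\le C\tau/a,\qquad|\tau_0^2-\zeta^2|\asymp\tau^2d/a.$$
Hence $|dg/d\xi|\le C/d$ by (13). On the same disc $|h|\le Cd/a$, and $|H_{P^c}^{-2}|\le C$ by Lemma 3.1. Cauchy's estimates, with the chain and product rules, give for $0\le j\le\alpha$
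$$|f^{(j)}(\omega)|\le Ce^L\Big(\frac da\Big)^n\Big(T+\frac\lambda d\Big)^j\le Ce^L(\lambda T)^j\Big(\frac da\Big)^{n-j}.$$
The second inequality uses $aT\ge1$. As $n>\alpha$, these derivatives vanish at $\pm a_0$. So $f$ is $\alpha$ times continuously differentiable on the circle.

*Step 4: the amplitude.* In (3), take $\kappa=c_1\sqrt{\ell/s}\,/(1+\lambda\tau)$. Since $\lambda^\alpha\le Ce^{\eta L/4}$,
$$\kappa\max_{j\le\alpha}\sup|f^{(j)}|\le Cc_1\sqrt{\ell/\rho}\;e^{(1+\eta/4)L}\le Cc_1.$$
For small $c_1$, the pair satisfies A1–A2, and (8) and (14) give $B_K\le\ell$. Finally, $\lambda\tau\le L\theta$. By (8) and (15),
$$B_{K^c}\ge\frac{c\,\ell\,e^{2(1-\eta/4)L\theta}}{(1+L\theta)^2}\ge c\,\ell\,e^{2(1-\eta/2)L\theta}\ge c\,\ell\,(\rho/\ell)^{(1-\eta)\theta}.$$
The data processing inequality gives $B\ge B_{K^c}$. ∎

**Proof of Corollary 1.** For part 1, apply Theorem 2.2 with $\eta=1/2$ and $\ell=\rho^{-\theta/4}$. Then $B_K\to0$ and $B_{K^c}\ge c\rho^{\theta/4}\to\infty$.

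For part 2, $\ell=B_K+1$ is eventually admissible in Theorem 2.1. Since $\rho^\theta$ is bounded, $B\le C(B_K+1)$. Both claims now follow from (1). ∎

**Proof of Theorem 3.** Here A3 holds, $\theta$ is fixed and $N\asymp T$. The last assertion follows from Corollary 1.1.

For the lower bound, apply Theorem 2.2 with $\eta=1/2$ and $\ell=t\min\{1,\rho\}$, where $t>0$ is small. By Lemma 1,
$$2(R_K-R)\ge\big(c\,t^{1/2-\theta/4}-Ct^{1/2}\big)\min\{1,\sqrt\rho\}.$$
The bracket is positive for a small enough constant $t$.

For the upper bound, assume $\rho\le1$. If $B_K\ge\ln T$, then $R_K\le1/T$ by (1). Otherwise Theorem 2.1 gives $B\le C\ln T$, and (7) gives $\|\Delta\|_2^2\le C(\ln T/T+\rho)$. It thus suffices to prove
$$R_K-R\le C\|\Delta\|_2.\tag{16}$$

Write the data in real orthonormal Fourier coordinates as $(y,z)$, with $y$ retained and $z$ discarded. Let $\Pi$ be the projection onto $z$, and let $\Lambda_l=\Sigma_l^{-1}$. In class $l$, the law of $z$ given $y$ is $N(-\Lambda_{l,zz}^{-1}\Lambda_{l,zy}y,\Lambda_{l,zz}^{-1})$. The eigenvalues of $\Lambda_l$ lie in $[1/M,M]$. By the Gaussian formula, the Kullback–Leibler divergence between these conditional laws, averaged over $y$ in class 1, is at most $C\|\Pi(\Lambda_2-\Lambda_1)\|^2$.

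Let $\mathrm P_l$ be the law in class $l$. Let $\tilde{\mathrm P}$ combine the class 1 law of $y$ with the class 2 law of $z$ given $y$. Then $\operatorname{TV}(\tilde{\mathrm P},\mathrm P_2)=1-2R_K$. The triangle inequality, Pinsker's inequality and $\Lambda_2-\Lambda_1=\Sigma_1^{-1}\mathsf T(\Delta)\Sigma_2^{-1}$ give
$$2(R_K-R)\le\operatorname{TV}(\mathrm P_1,\tilde{\mathrm P})\le C\|\Pi\Sigma_1^{-1}\mathsf T(\Delta)\|\le C\{\|\Pi\mathsf T(g)\|+\|Z\|\},$$
where $g=\mathbf S_1^{-1}\Delta$ and $Z=\mathsf T(\mathbf S_1g)-\mathsf T(\mathbf S_1)\mathsf T(g)$.

Since $g$ is supported on $[-a,a]$, Bessel's inequality gives
$$\|\Pi\mathsf T(g)\|^2\le\sum_{j\notin K}\int\|g\|^2\varphi_j^2\le\frac{\|g\|_2^2}{\sin^2\pi(b-a)}.$$

The block $Z_{tt'}$ is the Fourier coefficient of order $t-t'$ of $\mathbf S^{[t]}g$. Here $\mathbf S^{[t]}$ is the part of the Fourier series of $\mathbf S_1$ with lags $h\ge t$ or $h\le t-T-1$. Thus
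$$\|Z\|^2\le\|g\|_2^2\sum_{t=1}^T\sup_\omega\|\mathbf S^{[t]}(\omega)\|_{\rm op}^2.$$

The part of $\mathbf S_1$ with lags $h\ge t$ is the convolution of $\mathbf S_1'$ with $\sum_{h\ge t}e^{-2\pi\mathrm ih\omega}/(-2\pi\mathrm ih)$. This kernel has $L^2$ norm at most $Ct^{-1/2}$, and by Abel summation its modulus is at most $C/(t|\omega|)$. Splitting at $|\omega|=1/t$ bounds its $L^1$ norm by $C\ln(t+1)/t$. Negative lags are treated in the same way.

By A2 with $\alpha\ge1$ and periodicity, $\|\mathbf S_1'\|_{\rm op}\le M$. Since $\sum_t\ln^2(t+1)/t^2<\infty$, we get $\|Z\|\le C\|g\|_2$. As $\|g\|_2\le M\|\Delta\|_2$, this proves (16). ∎

**Proof of Proposition 1.** The case $m=T$ is trivial. Let $\lambda_j$ be the eigenvalue of $v_j$. The functions $\sum_tv_j(t)e^{2\pi\mathrm it\omega}$ are orthonormal, and their squared moduli integrate to $\lambda_j$ over $[-a,a]$. The proof of (6), together with Lemma 1, therefore gives
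$$B\le C\Big(B_{[m]}+s\sum_{j\ge m}\lambda_j\Big).$$
Put $\Lambda=\frac2{\pi^2}\ln(100aT+25)$. Corollary 2 of Karnik et al. (2021) states that
$$\sum_{j\ge m}\lambda_j\le10\Lambda\exp\{-(m-\lceil2aT\rceil-7)/\Lambda\}\qquad\text{for }\lceil2aT\rceil\le m\le T-1.$$
For the stated range of $m$, the right side is at most $1/s$. ∎
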